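# Sharp Time Horizons for the Diagram Expansion of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenka expressed the expected testing loss of stochastic gradient descent (SGD) as a sum of re-summed diagrams, for $T=O(1/\eta)$ steps at learning rate $\eta$. We bound the truncation error at every order, with constants independent of $\eta$, $T$, the batch size and the number of epochs. At a degenerate critical point whose reduced loss vanishes to order $m$, one-epoch SGD obeys the expansion for $T\ll\eta^{-2+2/m}$. This gives $T\ll\eta^{-3/2}$ at every local minimum and $T\ll\eta^{-2}$ in a valley of minima. For finite $m$ the horizon is exact on every landscape whose noise is non-degenerate in the flat directions. We also treat saddles, non-critical initializations and non-degenerate minima. The error bounds allow arbitrary reuse of training data and non-convex sample losses.

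## Introduction

Minibatch noise accumulates during training. Some of its effects, such as drift along a valley of minima, need far more than $1/\eta$ steps to appear. Tenka computes such effects with diagrams. The main theorem of that paper says that for each $T$ the diagrams sum to the expected testing loss once $\eta$ is small enough, and its proof needs $\eta T$ to be small. A second theorem shows that each truncation has a limit as $T\to\infty$ near a non-degenerate minimum, but does not compare that limit with SGD.

We show that **the diagrams describe SGD to every order, up to a horizon set by the degeneracy of the landscape**. For one epoch with unit batches the horizons are as follows.

| Initialization | The expansion holds for |
|---|---|
| any, if the noiseless path is bounded and has curvature $\ge-\lambda$ | $T\le(1-\delta)\log(1/\eta)/(2\lambda\eta)$, any $\delta>0$ |
| any critical point with Hessian $H\succeq0$ | $T\ll\eta^{-4/3}$ |
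| any local minimum | $T\ll\eta^{-3/2}$ |
| critical point of type $m$ | $T\ll\eta^{-2+2/m}$ |
| valley of minima, or its basin | $T\ll\eta^{-2}$ |
| non-degenerate minimum, or its basin | any power of $1/\eta$; all $T$ if SGD is confined |

Three obstacles arise at long times. *First*, the series can **diverge** as soon as $\eta T>1$, so we must estimate remainders. *Second*, single diagrams can be much larger than the effect they describe, so a truncation must respect **cancellations**. *Third*, **reused data** destroy the martingale and Markov structure behind the usual weak error estimates.

We group diagrams by their number of noisy nodes. Each group can then be written in terms of derivatives of noiseless descent, in which the cancellations have already occurred. To control the remainder, we bisect the training run according to accumulated noise and compose Taylor approximations of the pieces. This step is pathwise, so data reuse does not affect it.

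## Paradigmatic example

### Notation and assumptions, I

The sample losses $l_n:\mathbb R^p\to\mathbb R$, $0\le n<N$, are i.i.d., and their mean $l$ is the testing loss. Put $\xi_n=\nabla l_n-\nabla l$ and $\phi(\theta)=\theta-\eta\nabla l(\theta)$. A *schedule* is a deterministic array $a_{t,n}\ge0$ with $\sum_na_{t,n}=\eta$. Consider

$$\theta_{t+1}(z)=\phi(\theta_t(z))-z\sum_na_{t,n}\,\xi_n(\theta_t(z)),\qquad\theta_0(z)=\theta_0.\tag{1}$$

At $z=1$ this is SGD, written $\theta_t$. At $z=0$ it is the *noiseless path* $\bar\theta_t$. For a smooth observable $F$, by default $F=l$, define

$$V_j=\mathbb E\,[z^j]\,F(\theta_T(z)),\qquad L_d=V_0+\dots+V_d,$$

where $[z^j]$ takes a Taylor coefficient at $z=0$. Proposition 1 will identify $V_j$ with a finite sum of diagrams.

### Diagrams cancel in a curved valley

Let $l_n(x,y)=\frac12(y-x^2)^2-\epsilon_nx$ with standard Gaussian $\epsilon_n$. Run one epoch with unit batches from the origin, and suppose $\eta^{-1}\ll T\ll\eta^{-2}$.

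Only one diagram with at most four edges is nonzero: a root with four leaves, grouped in pairs. It comes from the term $x^4/2$, and its value is $\frac32\eta^4T^2$.

Now let $X_t=\eta\sum_{i<t}\epsilon_i$. The $z^2$ coefficient of $y-x^2$ obeys $v_{t+1}=(1-\eta)v_t-(X_{t+1}^2-X_t^2)$. Hence $V_1=V_2=V_3=0$ and $V_4=\frac12\mathbb Ev_T^2\sim\eta^3T$. Theorem 1 shows that $V_4$ is the correct leading term. The four-edge truncation is too large by a factor of order $\eta T$, because it omits diagrams with five and six edges that nearly cancel it.

## Perturbative theory at long times

### Notation and assumptions, II

**Regularity.** We assume that $l$ is real analytic, that $l_n$ is smooth, and that every $C^k$ norm of $l_n$ on every ball has all moments finite. The sample losses need not be analytic or bounded.

The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on the landscape, the observable, the fixed data of the case considered, and the orders $d,j,k,q,K$. They **never depend on $\eta$, $T$, $N$ or the schedule**.

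**Batches and epochs.** An *epoch schedule* has $a_{t,n}=\eta/B$ on a batch of $B$ points and uses each point once in each successive block of $N/B$ steps. Random schedules independent of the data are covered by conditioning. For any schedule, put

$$\tau=1+\eta T,\qquad\sigma_\lambda^2=\sum_n\Big(\sum_{t<T}a_{t,n}(1-\eta\lambda)^{T-1-t}\Big)^2.$$

Thus $\sigma_\lambda$ is the spread that unit noise produces along a direction of curvature $\lambda$. For one epoch with $B=1$, $\sigma_0^2=\eta^2T$.

**Type of a critical point.** Take a critical point whose Hessian $H\succeq0$ is singular, and move it to the origin. Write $\theta=(x,y)\in\ker H\oplus\operatorname{ran}H$. Solve $\nabla_yl(x,h(x))=0$ with $h(0)=0$, and define the *reduced loss*

$$g(x)=l(x,h(x))-l(0).$$

The *type* $m\in\{3,4,\dots,\infty\}$ is the order to which $g$ vanishes at $0$. At a local minimum $m\ge4$. Type $\infty$ means $g\equiv0$, so the point lies on a *valley*: a manifold of minima with non-degenerate normal Hessian. Let $2\mu$ be the least positive eigenvalue of $H$, with $\mu=\frac12$ if $H=0$.

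### Diagrams ordered by noise

We use Tenka's diagrams and histories, evaluated along the noiseless path. Put $H_t=\nabla^2l(\bar\theta_t)$.

**Definition 1.** A *diagram* is a finite rooted tree with a partition of its non-root nodes. A node is *noisy* if its part has at least two elements. The *order* of a diagram is its number of noisy nodes. A diagram is *admissible* if every non-root node that is not noisy has at least two children.

**Definition 2.** A *history* gives each non-root node a pair $(n,t)$. The index $n$ is constant on each part. Times increase strictly from child to parent, and the root has time $T$. A history is evaluated as follows.

- A non-root node at $(n,t)$ with $k$ children gives the scalar $-a_{t,n}$ and the tensor $\nabla^{k+1}l_n(\bar\theta_t)$.
- The tensors in each part are combined by their joint cumulant.
- A root with $k$ children gives $\nabla^kF(\bar\theta_T)$.
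- An edge from time $s$ to time $t$ contracts indices through $(I-\eta H_{t-1})\cdots(I-\eta H_{s+1})$.

The *value* of a diagram $D$ is the sum over its histories, divided by $|\operatorname{Aut}D|$.

**Proposition 1.** *$V_j$ is the total value of the finitely many admissible diagrams of order $j$.*

If $\theta_0$ is critical, these are exactly Tenka's re-summed values. The admissible diagrams are then the linkless diagrams of that paper, less those that vanish because $\nabla l(\theta_0)=0$. For other initializations, following $\bar\theta_t$ also re-sums all noiseless subtrees.

### Main result

Write $\Delta=F(\theta_T)-F(\bar\theta_T)$.

**Theorem 1.** *In each case below there is $\eta_1\in(0,1]$ with the following property. For all $d,q\ge1$, all $\eta\le\eta_1$, all $T,N$ and all schedules,*

$$|V_d|\lesssim S\rho^d.\tag{2}$$

*If $\rho\le1$, then also*

$$\Big|\,\mathbb E\big[\Delta\,1_{|\Delta|\le S}\big]-\sum_{j=1}^dV_j\Big|\lesssim S\rho^{d+1},\qquad\mathbb P(|\Delta|>S)\lesssim\rho^q.\tag{3}$$

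**(a)** *The noiseless path stays in a fixed bounded set, and $H_t\succeq-\lambda I$ for a fixed $\lambda>0$. Here $F$ is any smooth function, $S=1$ and $\rho=\sigma_{-\lambda}$.*

**(b)** *The initialization is a critical point of type $m\le\infty$, and $F=l$. Here*

$$S=\tau^{-m/(m-2)},\qquad\rho=\tau^{1/(m-2)}\big(\sigma_0+\sqrt\tau\,\sigma_\mu\big),$$

*with the exponents read as limits if $m=\infty$. For any other smooth $F$, take $S=\tau^{-1/(m-2)}$.*

**(c)** *Gradient flow from $\theta_0$ converges to a point of a valley. Here $F$ is any smooth function, $S=1$ and $\rho=\sigma_0$.*

**Remark 1.** The cutoff in (3) is present because we assume nothing about growth at infinity. If $F$ is bounded, then (3) gives

$$|\mathbb EF(\theta_T)-L_d|\lesssim S\rho^{d+1}+\rho^q.\tag{4}$$

The last term can be dropped in (a) and (c). It can be dropped in (b) when $\rho\le\tau^{-\delta}$ for a fixed $\delta>0$.

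Near a non-degenerate minimum only recent noise matters. Let $\sigma_*^2$ be the maximum of $\sum_n(\sum_{t\in I}a_{t,n})^2$ over intervals $I$ of at most $\lceil1/\eta\rceil$ steps.

**Theorem 2.** *Let $\theta_*$ be a minimum with positive definite Hessian. Let $\mathcal K$ be a compact neighborhood of $\theta_*$ inside its basin for gradient flow, and let $\theta_0\in\mathcal K$. Take any smooth $F$, $S=1$ and $\rho=\sigma_*$. For small $\eta$, (2) holds. If $\rho\le1$, then (3) holds after adding*

$$\min\Big\{\tau\sigma_*^q,\ \max_{t\le T}\mathbb P(\theta_t\notin\mathcal K)\Big\}$$

*to both right sides. In particular, if SGD never leaves $\mathcal K$, then $|\mathbb EF(\theta_T)-L_d|\lesssim\sigma_*^{d+1}$ for all $T$.*

Let $\mathsf C$ denote the gradient covariance at $\theta_0$.

**Theorem 3 (sharpness).**

**(i)** *Let $\theta_0$ be any critical point of finite type $m$ such that $\mathsf C$ is positive definite on $\ker H$. Take $F=l$, one epoch and $B=1$. There is $\kappa>0$ such that, as $\eta T\to\infty$,*

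$$V_{2m-2}=-(\kappa+o(1))\,\eta T\,(\eta^2T)^{m-1},$$

*uniformly in $\eta\le\eta_1$. Thus $|V_{2m-2}|\asymp S\rho^{2m-2}$.*

**(ii)** *In case (a), in case (c), and in case (b) for each finite $m$, there is an example with $|V_j|\gtrsim S\rho^j$ for infinitely many $j$. This holds for all epoch schedules with $\eta T$ large in terms of $j$. In case (b) with $m=\infty$ there is such an example for one epoch.*

Suppose $|V_j|\gtrsim S\rho^j$. For small $\rho$, (3) at order $j$ shows that the error at order $j-1$ is $\asymp S\rho^j$. For $\rho\to\infty$, (2) shows that $V_j$ dominates all earlier corrections, so the expansion is no longer asymptotic. Thus both the error bound and the horizon are sharp. At a global minimum as in (i), $L_{2m-2}$ even falls below $\min l$ beyond the horizon.

**Remark 2.** The remainder estimate cannot in general be replaced by an absolutely convergent identity. Take $l_n=(1+x^2)^{-1}-\epsilon_nx$ with random signs $\epsilon_n$, $\theta_0=0$, one epoch and $B=1$. Then the sequence $(V_j)$ is unbounded whenever $\eta T>1$.

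## Consequences of the theory

### Data reuse adds a second horizon

**Corollary 1.** *For every epoch schedule, with any shuffling and any number of epochs,*

$$\rho^2\lesssim\begin{cases}e^{2\lambda\eta T}(\eta/B+1/N)&\text{in Theorem 1(a)},\\ \tau^{m/(m-2)}(\eta/B+\tau/N)&\text{in Theorem 1(b)},\\ \tau(\eta/B+\tau/N)&\text{in Theorem 1(c)},\\ \eta/B+1/N&\text{in Theorem 2}.\end{cases}$$

At a point of type $m$, the expansion therefore holds for

$$\tau\ll\min\big\{(B/\eta)^{(m-2)/m},\ N^{(m-2)/(2m-2)}\big\}.$$

In a valley this reads $\tau\ll\min\{B/\eta,\sqrt N\}$. During the first epoch we may add unused points and let $N\to\infty$, which gives the table in the introduction.

### The entropic force persists in a valley

Tenka derives an entropic force for $H\succ0$ and fixed $T$, and then applies it heuristically to valleys at long times. Theorem 1 justifies that application.

**Corollary 2.** *Let $\theta_0$ lie on a valley and let $\mathsf C$ vanish on $\ker H$. Let $\Sigma$, supported on $\operatorname{ran}H$, solve $H\Sigma+\Sigma H=\mathsf C$. Let $F$ be bounded and smooth, and equal to $\hat e\cdot(\theta-\theta_0)$ near $\theta_0$, where $\hat e\in\ker H$. For one epoch with $B=1$ and $\eta^{-1}\ll T\ll\eta^{-2}$,*

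$$\mathbb EF(\theta_T)=-\tfrac12\eta^2T\big(\nabla^3l(\theta_0)[\hat e,\Sigma]+o(1)\big).$$

On Tenka's Helix landscape, $H=\operatorname{diag}(2,1,0)$, $\Sigma_{12}=-\frac16$ and $\partial_1\partial_2\partial_3l=1$. This gives the predicted velocity $\eta^2/6$. The leading drift also appears in the limit theorem of Li, Wang and Arora (2021). Theorem 1 supplies all corrections to it in this range.

## Discussion

### Related work

Diagrams, histories and re-summation are due to Tenka. Tree expansions of numerical schemes go back to Butcher (1963). Small-noise expansions on fixed time intervals are classical; see Albeverio and Smii (2013). Li, Tai and E (2019) give weak approximations of SGD for bounded $\eta T$.

Expansions valid at long times usually rest on strong convexity. Feng et al. (2019) prove a time-uniform error $O(\eta^2)$ for independent batches and locally strongly convex sample losses. See also Li and Wang (2022) and Dieuleveut, Durmus and Bach (2020). Emmanouilidis et al. (2026) refine the bias of reshuffling on a fixed data set. Theorem 2 gives all orders for the testing loss under arbitrary data reuse.

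The time scales in our table are known from limit theorems. Zhang, Mao and Mukherjee (2026) find the $\eta^{1/m}$ scaling of the stationary law at convex flat minima, whose associated time scale is $\eta^{-2+2/m}$. Katzenberger (1991) and Li, Wang and Arora (2021) describe motion along a valley, which for SGD occurs at scale $\eta^{-2}$. Giacomin and Merle (2013) study escape from non-hyperbolic fixed points. Wang and Wu (2026) study the long-time behavior of small-noise expansion coefficients for Langevin dynamics. To our knowledge, all-order remainder bounds for SGD up to these scales are new, even for one epoch.

Our key lemma adapts the bisection argument of Davie (2008) for rough differential equations, whose higher-order form is due to Friz and Victoir (2008). Perko (2025) uses pathwise integration for a continuous model of data reuse with additive noise. The reduced loss comes from Lyapunov–Schmidt reduction. Grouping by noise strength is analogous to the loop expansion of field theory.

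### Conclusion

Once grouped by noise, the diagrams remain accurate far beyond $1/\eta$ steps, and one parameter $\rho$ measures their error. Our constants depend on the dimension and the landscape, and we have not tracked their growth in $d$. Sharpness is proved for every landscape in the setting of Theorem 3(i), and by example in the other cases of Theorem 1. Special noise structures may allow longer horizons.

## Appendix: Mathematics of the theory

Sections A.1 and A.2 show that stability of noiseless descent implies a Taylor estimate for SGD. Section A.3 identifies the coefficients with diagrams. Sections A.4–A.7 prove the theorems and corollaries.

### A.1 Assumptions and definitions

The noiseless path lies in a fixed bounded set, and we extend $l$ holomorphically to a complex neighborhood of that set.

**Definition 3.** A *tube* consists of widths $b_t>0$ and holomorphic charts $\chi_t$, real on real points, whose inverses $\psi_t$ satisfy $\psi_t(0)=\bar\theta_t$. We require the maps

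$$\psi_t(u),\qquad\Phi_{s,t}(u)=\chi_t\big(\phi^{t-s}(\psi_s(u))\big),\qquad\Gamma_t(u,e)=\chi_{t+1}\big(\phi(\psi_t(u))-b_{t+1}e\big)$$

to be holomorphic and $O(1)$ for complex $|u|,|e|<2$, uniformly over times in $[0,T]$.

By Cauchy's estimates, each derivative of these maps is $O(1)$ on the real unit balls. Let $A\ge1$ be a common Lipschitz constant of the $\Phi_{s,t}$ there. Let $\mathbb B_k$ be the closed real ball of radius $(2A)^{-k}$. Since $\Phi_{s,t}(0)=0$,

$$\Phi_{s,t}(\mathbb B_{k+1})\subset\tfrac12\mathbb B_k.$$

Put $w_{t,n}=a_{t,n}/b_{t+1}$ and $\zeta_t=\sum_nw_{t,n}\,\xi_n\circ\psi_t$. In the charts, a step of (1) is $u\mapsto\Gamma_t(u,z\zeta_t(u))$.

For an interval $I=[s,t)$, let $\Theta^z_I$ be the composition of its steps. It is defined on $\mathbb B_1$ for small $z$. Write $\Theta_I^{(j)}=[z^j]\Theta_I^z$, so that $\Theta_I^{(0)}=\Phi_{s,t}$. Define

$$\varrho(I)^2=\sum_n\Big(\sum_{t\in I}w_{t,n}\Big)^2,\qquad\varrho=\varrho([0,T)).$$

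Because $w_{t,n}\ge0$, the function $\varrho(\cdot)^2$ is superadditive on disjoint intervals, whatever the schedule.

### A.2 A key lemma à la Davie

**Lemma 1.** *For $j\ge1$ and all $k,q$, the $L^q$ norm of $\|\Theta^{(j)}_I\|_{C^k(\mathbb B_1)}$ is $O(\varrho(I)^j)$. The $L^q$ norm of $\sup_{\mathbb B_0}|\zeta_t|$ is $O(\varrho(\{t\}))$.*

*Proof.* Define operators

$$U_{s,t}f=f\circ\Phi_{s,t},\qquad\mathcal X_t^if(u)=\frac1{i!}\,\partial_e^i(f\circ\Gamma_t)(u,0)\big[\zeta_t(u)^{\otimes i}\big].$$

Expanding every step in $z$ gives

$$[z^j]\,f\circ\Theta_I^z=\sum_{\nu\ge1}\ \sum_{s\le t_1<\dots<t_\nu<t}\ \sum_{\substack{i_1+\dots+i_\nu=j\\ i_1,\dots,i_\nu\ge1}}U_{s,t_1}\mathcal X_{t_1}^{i_1}U_{t_1+1,t_2}\cdots\mathcal X_{t_\nu}^{i_\nu}U_{t_\nu+1,t}f.\tag{5}$$

Take $f$ to be the identity, list the times with multiplicity, and expand each $\zeta_t$:

$$\Theta_I^{(j)}=\sum_{t_1\le\dots\le t_j}\ \sum_{n_1,\dots,n_j}\Big(\prod_iw_{t_i,n_i}\Big)\,\mathcal M_{t_1,\dots,t_j}(\xi_{n_1},\dots,\xi_{n_j}).\tag{6}$$

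Each $\mathcal M$ is deterministic and $j$-linear. It contains at most $j+1$ maps $\Phi$ and $j$ maps $\Gamma$, evaluated at points of $\frac12\mathbb B_0$. So each derivative of $\mathcal M(\cdots)$ on $\mathbb B_1$ is bounded by a constant times a product of $C^{k'}$ norms of the $\xi_{n_i}$ on a fixed ball. Neither the constant nor $k'$ depends on the times.

Fix $u$, a component, a derivative and an even $q$. Expand the $q$th power of (6). If some data index occurs exactly once in a term, that term is linear in a centered variable independent of the others, so it has mean zero. By Hölder's inequality, every other term has mean $O(1)$ times its product of weights.

With $W_n=\sum_{t\in I}w_{t,n}$, the $q$th moment is therefore at most a constant times

$$\sum_{\pi}\prod_{P\in\pi}\sum_nW_n^{|P|}\lesssim\varrho(I)^{jq},$$

where $\pi$ ranges over partitions of $jq$ objects without singletons. Integrate over $u$ and use the Sobolev embedding $W^{k+1,q}\subset C^k$ for $q>p$. Smaller $q$ follow by Jensen's inequality. The proof for $\zeta_t$ is the same, with $j=1$. ∎

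This proof also applies to the sum in (6) over any subset of the time tuples.

**Key Lemma.** *Let $K$ be large in terms of $A$, and put $\Psi_I=\sum_{j=0}^K\Theta_I^{(j)}$. Let $\varrho$ be small in terms of $K$. There is an event $G$, with $\mathbb P(G^c)\lesssim\varrho^q$ for every $q$, on which the following holds for all $u_0\in\mathbb B_3$. The SGD orbit $(u_t)$ stays in $\mathbb B_2$, and*

$$|u_T-\Psi_{[0,T)}(u_0)|\lesssim\varrho^{(K+1)/2},\qquad|\Theta^{(j)}_{[0,T)}(u_0)|\le\varrho^{j/2}\quad(1\le j\le K).$$

*Proof.* **Step 1: bisection.** Given a nonempty $I=[s,t)$, let $k\in I$ be the largest time with $\varrho([s,k))^2\le\varrho(I)^2/2$. Split $I$ into $I'=[s,k)$, the *middle step* $\{k\}$, and $I''=[k+1,t)$. Maximality and superadditivity give $\varrho(I'')^2\le\varrho(I)^2/2$.

Start from $[0,T)$ and repeat on each nonempty $I'$ and $I''$. This gives a finite tree in which every time is the middle step of one node. Level $\ell$ has at most $2^\ell$ nodes. Each satisfies $\varrho(I)\le\alpha_\ell^2$, where

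$$\alpha_\ell=2^{-\ell/4}\varrho^{1/2}.$$

Let $G$ be the event that, at every node $I$ of every level $\ell$,

$$\sup_{\mathbb B_0}|\zeta_k|\le\alpha_\ell,\qquad\|\Theta_J^{(j)}\|_{C^{K+1}(\mathbb B_1)}\le\alpha_\ell^j\quad(1\le j\le K)$$

for $J=I,\ I',\ \{k\},\ I'\cup\{k\},\ I''$. By Lemma 1 and Markov's inequality, for $q\ge3$,

$$\mathbb P(G^c)\lesssim\sum_\ell2^\ell\alpha_\ell^{2q}\lesssim\varrho^q.$$

We now work on $G$. Each of these $\Psi_J$ maps $\mathbb B_2$ into $\mathbb B_1$ and is Lipschitz on $\mathbb B_1$ with constant $\Lambda=A+1$. This constant does not depend on $K$.

**Step 2: composition.** At a node of level $\ell$, let $(J_1,J_2)$ be $(I',\{k\})$ or $(I'\cup\{k\},I'')$. Write $\alpha=\alpha_\ell$ and take $u\in\mathbb B_2$. The function

$$\omega\mapsto\sum_{j=0}^K(\omega/\alpha)^j\,\Theta_{J_2}^{(j)}\Big(\sum_{i=0}^K(\omega/\alpha)^i\,\Theta_{J_1}^{(i)}(u)\Big)$$

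has derivatives $O(1)$ through order $K+1$ on $[0,\alpha]$. Its $K$-jet at $0$ equals that of $\Theta^{\omega/\alpha}_{J_1\cup J_2}(u)$. Taylor's theorem at $\omega=\alpha$ gives

$$|\Psi_{J_2}(\Psi_{J_1}(u))-\Psi_{J_1\cup J_2}(u)|\lesssim\alpha_\ell^{K+1}.\tag{7}$$

**Step 3: errors.** Call $J=[s,t)$ *tame* if $u_s,\dots,u_{t-1}\in\mathbb B_2$. For tame $J$, put $\operatorname{err}(J)=|u_t-\Psi_J(u_s)|$. Empty intervals have error zero. By Taylor's theorem in $e$, a tame middle step at level $\ell$ has error $O(\alpha_\ell^{K+1})$. For the pairs in Step 2 with tame union, (7) gives

$$\operatorname{err}(J_1\cup J_2)\le\operatorname{err}(J_2)+\Lambda\operatorname{err}(J_1)+O(\alpha_\ell^{K+1}).$$

Let $E_\ell$ be the largest error of a tame node at level $\ell$, or zero if there is none. Applying the last inequality twice,

$$E_\ell\le(1+\Lambda^2)E_{\ell+1}+O(\alpha_\ell^{K+1}).$$

Take $K$ so large that $(1+\Lambda^2)2^{-(K+1)/4}\le\frac12$. Induction from the bottom of the tree gives $E_\ell\lesssim\alpha_\ell^{K+1}$.

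**Step 4: confinement.** Suppose $[0,t)$ is tame. Descending the tree writes it as a union of consecutive nodes and middle steps, at most three per level. By Step 3, a piece $[s,s')$ of level $\ell$ satisfies $|u_{s'}-\Phi_{s,s'}(u_s)|\le3\alpha_\ell$. Transport these differences to time $t$ by the $A$-Lipschitz maps $\Phi_{s',t}$ and telescope:

$$|u_t-\Phi_{0,t}(u_0)|\le9A\sum_\ell\alpha_\ell\lesssim\varrho^{1/2}.$$

Since $\Phi_{0,t}(u_0)\in\frac12\mathbb B_2$, we get $u_t\in\mathbb B_2$. By induction on $t$, the whole orbit lies in $\mathbb B_2$. The bound on $E_0$ finishes the proof. ∎

**Lemma 2.** *Suppose there is a tube with $\varrho\lesssim\rho$. Suppose also that each derivative of $f=(F\circ\psi_T-F(\bar\theta_T))/S$ is $O(1)$ on $\mathbb B_0$. Then (2) and (3) hold.*

*Proof.* Let $f_j=[z^j]f(\Theta^z_{[0,T)}(0))$, so that $V_j=S\,\mathbb Ef_j$ for $j\ge1$. The variable $f_j$ is a polynomial in the $\Theta^{(i)}_{[0,T)}(0)$ with bounded coefficients, and in each monomial the indices $i$ sum to $j$. Lemma 1 gives $\|f_j\|_{L^2}\lesssim\rho^j$, which proves (2).

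If $\rho\le1$ is bounded below, (3) follows from (2). Otherwise apply the Key Lemma with $u_0=0$ and $K\ge2d+1$. On $G$, Taylor's theorem gives

$$\Delta/S=f(u_T)=\sum_{j=1}^Kf_j+O(\rho^{(K+1)/2}).$$

Also $|f(u_T)|\lesssim\rho^{1/2}$, so $|\Delta|\le S$ on $G$. This gives the probability bound. By Cauchy–Schwarz on $G^c$,

$$S^{-1}\mathbb E\big[\Delta1_{|\Delta|\le S}\big]=\sum_{j=1}^K\mathbb Ef_j+O\big(\rho^{d+1}+\mathbb P(G^c)^{1/2}\big).$$

Use $\mathbb P(G^c)\lesssim\rho^{2d+2}$, and discard the terms with $j>d$ by (2). ∎

### A.3 From Taylor coefficients to diagrams

*Proof of Proposition 1.* As a formal series in $z$, the deviation $e_t=\theta_t(z)-\bar\theta_t$ obeys

$$e_{t+1}=(I-\eta H_t)e_t-\sum_na_{t,n}\Big(\sum_{k\ge2}\frac{\nabla^{k+1}l(\bar\theta_t)[e_t^{\otimes k}]}{k!}+z\sum_{k\ge0}\frac{\nabla^k\xi_n(\bar\theta_t)[e_t^{\otimes k}]}{k!}\Big).$$

Solve the linear part, iterate, and substitute into the Taylor series of $F$. The result is a sum over plane rooted trees with the edge factors of Definition 2. A node $v$ with $k_v$ children has weight $1/k_v!$.

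There are two kinds of non-root node. Those from the first sum have at least two children, and those from the second carry a factor $z$. Every leaf is of the second kind, so finitely many trees contribute to $z^j$.

Apply the moment–cumulant formula to the nodes of the second kind. Singleton cumulants vanish because $\xi_n$ is centered. Cumulants involving different $n$ vanish by independence. In the remaining cumulants, $\xi_n$ may be replaced by $\nabla l_n$. Treat the nodes of the first kind as singleton parts.

We obtain exactly the admissible diagrams of order $j$ and their histories. Each diagram $D$ has $\prod_vk_v!/|\operatorname{Aut}D|$ plane representatives, which gives the stated weight. ∎

### A.4 Proof of Theorem 1

In each case we construct a tube and apply Lemma 2. Take $\eta_1\le1$ small enough that $\eta\|H_t\|\le1$. Below, $c>0$ is a sufficiently small constant.

**Case (a).** Put $b_t=c(1+\eta\lambda)^{t-T}$ and $\psi_t(u)=\bar\theta_t+b_tu$. We have $\|I-\eta H_t\|\le1+\eta\lambda$. While $|u_t|\le3$, a complex noiseless orbit therefore satisfies

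$$|u_{t+1}|\le|u_t|+O(\eta b_t|u_t|^2).$$

Since $\sum_{t<T}\eta b_t\le c/\lambda$, an orbit that starts in $|u|<2$ stays in $|u|\le3$. So this is a tube, with $\varrho=\sigma_{-\lambda}/c$. Lemma 2 applies with $S=1$.

**Case (b).** Let $H_+$ be the restriction of $H$ to its range, and put $v=y-h(x)$. The map $h$ is holomorphic near $0$, and $Dh(0)=0$. Since $\nabla_x\nabla_yl(0)=0$, on a complex neighborhood of $0$ we have

$$\nabla_xl=\nabla g(x)+O(|\theta||v|),\qquad\nabla_yl=H_+v+O(|\theta||v|),$$

$$l-l(0)=g(x)+\tfrac12H_+[v,v]+O(|\theta||v|^2).\tag{8}$$

Put $r=c\tau^{-1/(m-2)}$ and $\gamma=1-\eta\mu$. For finite $m$ we have $r^{m-2}\le c/\tau$, and for $m=\infty$ we have $g=0$. In either case $|\nabla g|\lesssim cr/\tau$ on $|x|\le3r$.

While $|x|,|v|\le3r$, a noiseless step $(x,v)\mapsto(x',v')$ therefore satisfies

$$|x'-x|+|v'-(I-\eta H_+)v|\lesssim\eta r\,(c/\tau+|v|),\tag{9}$$

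with a constant independent of $c$. We claim that $|x_s|,|v_s|\le2r$ implies

$$|x_t|\le3r,\qquad|v_t|\le\gamma^{t-s}|v_s|+r/\tau\qquad(s\le t\le T).\tag{10}$$

Argue by induction on $t$. Since $\|I-\eta H_+\|\le1-2\eta\mu$, (9) gives $|v'|\le\gamma|v|+O(\eta cr/\tau)$. Summing proves the second bound. That bound gives $\sum_i\eta|v_i|\lesssim r$. Then (9) gives $|x_t-x_s|\lesssim r(c+r)$, which proves the first bound.

Now use a tube that narrows in the normal directions toward time $T$:

$$b_t=r\min\{1,\tau^{-1/2}\gamma^{t-T}\},\qquad\chi_t(x,y)=\Big(\frac xr,\ \frac{y-h(x)}{b_t}\Big).$$

We have $b_t\ge\gamma^{t-s}b_s$ and $b_t\ge r/\tau$. By (10), both components of $\Phi_{s,t}$ have norm at most $3$. The map $h$ is $1$-Lipschitz near $0$, so a kick $b_{t+1}e$ with $|e|<2$ changes $x$ by at most $2r$ and $v$ by at most $4b_{t+1}$. Hence $\Gamma_t$ is bounded, and we have a tube.

The inequality $1/b_{t+1}\le(1+\sqrt\tau\,\gamma^{T-1-t})/r$ gives

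$$\varrho\le(\sigma_0+\sqrt\tau\,\sigma_\mu)/r=\rho/c.$$

Since $b_T=r/\sqrt\tau$, (8) gives $|l\circ\psi_T-l(0)|\lesssim r^2/\tau\lesssim\tau^{-m/(m-2)}$ on the complex ball. Cauchy's estimates verify the hypothesis of Lemma 2 for $F=l$. For general $F$, use that each derivative of $\psi_T$ is $O(r)$.

**Case (c).** Let $\theta_*$ be the limit of the flow. For $m=\infty$, (10) holds for every small constant $r$ and every $T$. So complex noiseless orbits that start close enough to $\theta_*$ remain in any prescribed neighborhood of it, uniformly in $\eta$.

Gradient flow gets arbitrarily close to $\theta_*$ in finite time. By convergence of Euler's method, so does $\bar\theta_t$ at some $t_0=O(1/\eta)$, for small $\eta$. Before $t_0$, Gronwall's inequality bounds the growth of small complex perturbations by a constant factor.

Thus $\psi_t(u)=\bar\theta_t+bu$, with a small constant $b_t=b$, is a tube. It has $\varrho=\sigma_0/b$, and Lemma 2 applies with $S=1$. ∎

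### A.5 Proof of Theorem 2

Near $\theta_*$, the complex map $\phi$ contracts by a factor $\gamma=e^{-c\eta}$. By compactness and convergence of Euler's method, all noiseless paths from $\mathcal K$ enter that region within $O(1/\eta)$ steps. As in case (c), they have linear tubes of a common constant width. Now each derivative of $\Phi_{s,t}$ is $O(\gamma^{t-s})$. Cover $\mathcal K$ by finitely many of the corresponding balls $\psi(\mathbb B_3)$.

Let $Y_s^{(j)}(\theta)$ be the $z^j$ coefficient of the position at time $T$ when (1) starts from $\theta$ at time $s$.

**Coefficients.** Each operator $\mathcal X$ in (5) sees only derivatives of positive order. By the chain rule, every $U$ to the right of the first $\mathcal X$ contributes its damping factor. The bound on $\mathcal M$ in (6) thus gains the factor

$$\gamma^{T-t_1}\le\prod_{i=1}^j\gamma^{(T-t_i)/j}.$$

Absorb these factors into the weights. Split time into windows of $\lceil1/\eta\rceil$ steps and use the triangle inequality in $\ell^2$. The new weights have $\varrho\lesssim\sigma_*$. So for $j\ge1$, the $C^1$ norms of $Y_s^{(j)}$ on the covering balls are $O(\sigma_*^j)$ in every $L^q$. This proves (2), and we may assume that $\sigma_*$ is small.

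**Short intervals.** Put $M=\lceil\sigma_*^{-1/2}/\eta\rceil$. An interval of at most $4M$ steps has $\varrho\lesssim\sigma_*^{1/2}$. Apply the Key Lemma on each covering ball. Outside an event of probability $O(\sigma_*^q)$, the SGD map of that interval is within $O(\sigma_*^{(K+1)/4})$ of its degree-$K$ Taylor polynomial in $z$. It is also within $O(\sigma_*^{1/4})$ of the noiseless map. Both statements hold simultaneously for all starting points in $\mathcal K$, including points that depend on the data.

**Forgetting.** Suppose $T>4M$. Put $s=T-2M$ and $s'=T-M$. For every $s_0\le s$ and $j\ge0$, we claim

$$\Big\|\sup_{\theta\in\mathcal K}\big|Y_{s_0}^{(j)}(\theta)-Y_{s'}^{(j)}(\theta_*)\big|\Big\|_{L^q}\lesssim\gamma^{M/2}.\tag{11}$$

For $j=0$ this follows from contraction. For $j\ge1$, split (6) according to whether $t_1<s'$. If $t_1<s'$, then

$$\gamma^{T-t_1}\le\gamma^{M/2}\prod_i\gamma^{(T-t_i)/(2j)},$$

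so these tuples contribute $O(\gamma^{M/2})$. The other tuples sum to $Y_{s'}^{(j)}(\phi^{s'-s_0}(\theta))$, whose argument is within $O(\gamma^M)$ of $\theta_*$. The $C^1$ bound proves (11). Its right side is smaller than every power of $\sigma_*$.

**Conclusion.** If $T\le4M$, put $s=0$. In both cases apply the short-interval estimate on $[s,T)$. If $s>0$, also apply (11) with $s_0=s$ and $s_0=0$. By Markov's inequality there is an event $G$, with $\mathbb P(G^c)\lesssim\sigma_*^q$ for every $q$, on which $|Y_0^{(j)}(\theta_0)|\le\sigma_*^{j/2}$ for $1\le j\le K$, and

$$\theta_s\in\mathcal K\quad\Longrightarrow\quad\theta_T=\sum_{j=0}^KY_0^{(j)}(\theta_0)+O(\sigma_*^{(K+1)/4}).$$

Take $K\ge4d+3$ and argue as in Lemma 2. The first $K$ Taylor coefficients of $F(\theta_T(z))$ are bounded on $G$, so the event $\{\theta_s\notin\mathcal K\}$ costs only $O(\mathbb P(\theta_s\notin\mathcal K))$.

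Finally, if $s>0$, divide $[0,s)$ into at most $\tau$ intervals of between $M$ and $2M$ steps. By the short-interval estimate and contraction, each maps $\mathcal K$ into $\mathcal K$ outside an event of probability $O(\sigma_*^q)$. Hence $\mathbb P(\theta_s\notin\mathcal K)\lesssim\tau\sigma_*^q$. ∎

### A.6 Proof of Theorem 3 and Remark 2

**Part (i).** Assume $\theta_0=0$ and $l(0)=0$. Let $g_m\ne0$ be the leading homogeneous part of $g$. In this proof set $r=(\eta T)^{-1/(m-2)}$, which is comparable to the earlier $r$. Use linear coordinates $u=(X,Y)=\theta/r$, and put $\Phi_k(u)=\phi^k(ru)/r$. Norms are supremum norms on a small fixed complex ball where (9) and (10) apply. They control derivatives at $0$.

Distinct steps use independent data, so expectations factor in (5). Define

$$U_kf=f\circ\Phi_k,\qquad\mathcal L_if(u)=\frac{(-1)^i}{i!}\,\mathbb E\,D^if(\Phi_1(u))\big[\xi_0(ru)^{\otimes i}\big],\qquad f_k(u)=l(r\Phi_k(u)).$$

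Since $\mathcal L_1=0$,

$$V_j=(\eta/r)^j\sum_\nu\ \sum_{t_1<\dots<t_\nu}\ \sum_{\substack{i_1+\dots+i_\nu=j\\i_1,\dots,i_\nu\ge2}}U_{t_1}\mathcal L_{i_1}U_{t_2-t_1-1}\cdots\mathcal L_{i_\nu}f_{T-1-t_\nu}(0).\tag{12}$$

Only finitely many derivatives at $0$ enter this formula. The operators act on these jets with uniformly bounded norms.

Let $\mathcal F_t$ be the flow of $-\nabla g_m$. A noiseless step satisfies

$$X'=X-\nabla g_m(X)/T+O(r/T+\eta|v|).$$

By (10), the errors sum to $O(r)$. Thus $X_k=\mathcal F_{k/T}(X)+o(1)$, uniformly for $k\le T$. Variation of constants in (9), together with (10), gives

$$v_k=r(I-\eta H_+)^kY+O(r^2\gamma^k+r/\tau).$$

Insert these estimates into (8). Use $\sum_k\gamma^k\lesssim T/\tau$ and $r^2/\tau\asymp r^m$. We obtain

$$f_k=r^m\,g_m\circ\mathcal F_{k/T}+Q_k+R_k,\qquad\sum_{k<T}\|Q_k\|=O(Tr^m),\qquad\sum_{k<T}\|R_k\|=o(Tr^m),$$

where each $Q_k$ is a quadratic form in $Y$.

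Take $j=2m-2$ and divide (12) by

$$(\eta/r)^jT^{m-1}r^m=\eta T(\eta^2T)^{m-1}.$$

The terms with $\nu<m-1$ contribute $O(1/T)$. In the others, $\nu=m-1\ge2$ and every $i$ equals $2$. The $R_k$ contribute $o(1)$. So do the $Q_k$, because the jet of $\mathcal L_2Q_k$ is a constant plus $O(r\|Q_k\|)$, and the next $\mathcal L_2$ annihilates constants.

On functions of $X$ alone, $\mathcal L_2$ converges to $\mathcal L=\frac12\operatorname{tr}(\mathsf C_0\nabla_X^2)$, where $\mathsf C_0$ is the block of $\mathsf C$ on $\ker H$. Put $\mathcal A=-\nabla g_m\cdot\nabla$. By convergence of Riemann sums, the normalized $V_{2m-2}$ tends to

$$\int_{0<t_1<\dots<t_{m-1}<1}e^{t_1\mathcal A}\mathcal Le^{(t_2-t_1)\mathcal A}\cdots\mathcal Le^{(1-t_{m-1})\mathcal A}g_m(0)\,dt.$$

The operator $\mathcal A$ raises degree by $m-2$, and $\mathcal L$ lowers it by $2$. So only terms with exactly one $\mathcal A$ survive at $0$. The limit equals

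$$\frac1{m!}\sum_{i=0}^{m-1}\mathcal L^i\mathcal A\mathcal L^{m-1-i}g_m(0)=\int_0^1e^{t\mathcal L}\mathcal Ae^{(1-t)\mathcal L}g_m(0)\,dt=-\int_0^1\mathbb E\big[\nabla g_m(\beta_t)\cdot\nabla g_m(\beta_1)\big]\,dt,$$

where $\beta$ is Brownian motion with covariance $\mathsf C_0$.

The Gaussians $\beta_t/\sqrt t$ and $\beta_1$ have the same law and correlation $\sqrt t$. Let $h_k$ be the degree-$k$ Hermite component of $\nabla g_m$ for that law. By homogeneity and Mehler's formula, the last expectation is

$$t^{(m-1)/2}\sum_kt^{k/2}\|h_k\|_{L^2}^2.$$

It is positive because $g_m\ne0$ and $\mathsf C_0\succ0$. This proves that $\kappa>0$.

Finally, for this schedule $\tau\sigma_\mu^2\lesssim\sigma_0^2=\eta^2T$. Hence $S\rho^{2m-2}\asymp\tau\sigma_0^{2m-2}$.

**Part (ii).** Let $\epsilon_n,\epsilon_n'$ be independent uniform signs, and start at the origin. For polynomials or power series, write $P\succcurlyeq Q$ if $P-Q$ has nonnegative coefficients. Expectation preserves this order, since monomials in the signs have nonnegative means.

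Put $t_0=\lceil T/2\rceil$ and $Z=\sum_{t<t_0}\sum_na_{t,n}\epsilon_n$. The coefficients of $Z$ sum to $\eta t_0$, and the nonzero ones are at least $\eta/B$. Together with Cauchy–Schwarz, this gives

$$\mathbb EZ^2\gtrsim\tau(\eta/B+\tau/N).$$

We use $\mathbb EZ^j\ge(\mathbb EZ^2)^{j/2}$ for even $j$, and the upper bounds on $\rho$ in Corollary 1.

*Case (a).* Take $l_n=-\lambda(e^x-1-x)-\epsilon_nx$. The recursion (1) has nonnegative coefficients, and $[z]x_T$ has variance $\sigma_{-\lambda}^2$. Hence $-V_j\ge\lambda\sigma_{-\lambda}^j/j!$ for even $j\ge2$.

*Case (c).* Take $l_n=-\epsilon_nx$ and $F=e^x$. Then $V_j\ge\sigma_0^j/j!$ for even $j$.

*Case (b), finite $m$.* Take $l_n=x^m/m-\epsilon_nx$. Then

$$x_t(z)=\sum_k(-1)^kz^{1+k(m-2)}P_{k,t},\qquad P_{k,t}\succcurlyeq0.$$

For $k\ge1$ we have $P_{k,t+1}\succcurlyeq P_{k,t}+\eta P_{k-1,t}P_{0,t}^{m-2}$, and for $t\ge t_0$ we have $P_{0,t}\succcurlyeq Z$. By induction,

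$$P_{k,t}\succcurlyeq\eta^k\binom{t-t_0}kZ^{1+k(m-2)}\qquad(t\ge t_0).$$

For each of the infinitely many even $j=m+k(m-2)$, we get

$$m|V_j|\ge\mathbb E\big[P_{k,T}P_{0,T}^{m-1}\big]\gtrsim\tau^k\,\mathbb EZ^j\gtrsim S\rho^j.$$

*Case (b), $m=\infty$.* Take $l_n=y^2/2-\epsilon_nx-\epsilon_n'ye^x$. Again (1) has nonnegative coefficients, and

$$y_T(z)\succcurlyeq zZ'e^{zZ},\qquad Z'=\sum_{t_0\le t<T}(1-\eta)^{T-1-t}\sum_na_{t,n}\epsilon_n'.$$

Here $Z'$ is independent of $Z$, and $\mathbb EZ'^2\gtrsim\eta/B$. For one epoch, $\rho^2\asymp\tau\eta/B$. So $V_j\gtrsim(\eta/B)\rho^{j-2}\asymp\rho^j/\tau$ for even $j\ge2$. ∎

*Proof of Remark 2.* Substitute $x=\mathrm iy$ and $z=\mathrm i\omega$. The recursion becomes

$$y_{t+1}=y_t+2\eta y_t(1-y_t^2)^{-2}+\omega\eta\epsilon_t,$$

and the loss becomes $(1-y^2)^{-1}$. All coefficients are nonnegative. For even $j$ this gives

$$|V_j|\ge\mathbb E\Big(\eta\sum_{t<T}\epsilon_t\Big)^j\ge2^{-T}(\eta T)^j.\qquad∎$$

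### A.7 Proofs of corollaries

*Corollary 1.* For nonnegative $W_n$, we have $\sum_nW_n^2\le(\max_nW_n)\sum_nW_n$.

For $\sigma_0$, the sum of the weights is $\eta T$, and their maximum is at most $\eta/B+\eta T/N$.

For $\sigma_\mu$, the sum is at most $1/\mu$. Each point is used once per epoch, so the maximum is at most

$$\frac\eta B\Big(1+\sum_{i\ge0}(1-\eta\mu)^{iN/B}\Big)\lesssim\frac\eta B+\frac1N.$$

For $\sigma_{-\lambda}$, factor out $(1+\eta\lambda)^T\le e^{\lambda\eta T}$ and use the same geometric sum, forward in time.

For $\sigma_*$, a window has total weight at most $2$ and maximum weight at most $2\eta/B+2/N$. Substituting these four bounds proves the corollary. ∎

*Corollary 2.* By Theorem 1(c) and (4), $\mathbb EF(\theta_T)=V_2+O((\eta^2T)^{3/2})$.

There are three admissible diagrams of order two. A root with two leaves has value zero, because $F$ is locally linear. A chain of two noisy nodes has value zero, because no point is used twice. The remaining diagram has two leaves attached to one internal node. Since $H\hat e=0$, it gives

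$$V_2=-\frac\eta2\sum_{t<T}\nabla^3l(\theta_0)[\hat e,\Sigma_t],\qquad\Sigma_t=\eta^2\sum_{i<t}(I-\eta H)^i\,\mathsf C\,(I-\eta H)^i.$$

Summing in an eigenbasis of $H$ yields $\Sigma_t/\eta=\Sigma+O(\eta+(1-\eta\mu)^t)$. Now sum over $t$, and use $\eta\to0$, $\eta T\to\infty$ and $\eta^2T\to0$. ∎
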